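# Suspicious Alignment of SGD on Nonconvex Losses and Deep Networks: A Dimension-Free Step Size Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

During neural network training, the gradient along stochastic gradient descent (SGD) concentrates on a few top Hessian eigenvectors, yet updates confined to those eigenvectors make no progress. Deng et al. (2026) analyzed this *suspicious alignment* for quadratic losses. We prove it for general smooth nonconvex losses and for deep networks.

For a run of $T$ steps with batch size $B$, the critical step size has order $\sqrt{B/T}$. Well above it, at small noise level, the full gradient at a typical time is approximately Gaussian, with an explicit covariance built from the current Hessian and gradient noise. The error bound is independent of the dimension. It requires no convexity, spectral gap, valley structure or convergence, and it allows slowly varying preconditioners. Well below the critical step size, alignment disappears unless the run has stalled.

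We then compare dominant-projected and bulk-projected SGD over polynomially many steps. The former gains no more than the noise level, while the latter matches SGD up to that level. Finally, for smooth fully connected classifiers of any depth on arbitrary inputs of bounded norm, we show that a number of Hessian eigenvectors independent of the width and of the data captures almost all of the gradient.

## 1 Introduction

Let $P^k(x)$ project onto the top $k$ eigenvectors of the Hessian $\nabla^2L(x)$. The alignment of an iterate $x_t$ is

$$\theta^k_t=\frac{|P^k(x_t)\nabla L(x_t)|^2}{|\nabla L(x_t)|^2}\in[0,1].$$

Gur-Ari et al. (2018) observed that $\theta_t^k$ stays near 1 through most of training, even when $k$ is tiny compared with the number of parameters. Song et al. (2025) found that this alignment is misleading. Projecting every update onto the dominant subspace (DSGD) stops training. Projecting onto its complement, the bulk (BSGD), does no harm. They stress that this happens long before convergence.

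Deng et al. (2026) explained these observations through step size conditions. Their loss is quadratic, their noise is additive Gaussian, their $k$ is proportional to the dimension, and they compare DSGD with BSGD over one step. Three questions remain.

> **Problem 1.** *On a nonconvex loss, before convergence, which step sizes produce alignment, and how much?*
>
> **Problem 2.** *Does the contrast between DSGD and BSGD survive over many steps when the Hessian changes?*
>
> **Problem 3.** *Why do boundedly many eigenvectors suffice in a deep network?*

Write $\eta$ for the step size, $\tau=\eta/B$ for the noise level, and $\Delta$ for the initial loss. Our answers concern a uniformly random time $t<T$ and small $\tau$.

> **Answer to Problem 1: A universal law for the gradient.** Let $\eta^*=\sqrt{B(1+\Delta)/T}$. If $\eta\gg\eta^*$, the gradient is approximately Gaussian. An eigendirection with curvature $\lambda_i>0$ and noise variance $\kappa_i^2$ receives variance $\tau\lambda_i\kappa_i^2/(2-\eta\lambda_i)$. Flat and negatively curved directions together receive a negligible share, however many there are. If $\eta\ll\eta^*$, alignment vanishes unless the run has stalled (Theorems 1–3).

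> **Answer to Problem 2: The dominant subspace holds only noise.** Over about $\tau^{-1/36}/\eta$ steps, DSGD lowers the loss by $O(\tau)$, and BSGD reaches the loss of SGD up to $O(\tau)$. For a polynomially wide range of step sizes above $\eta^*$, SGD itself gains much more than $\tau$, as long as the landscape still slopes (Theorem 4).

> **Answer to Problem 3: A subspace of bounded dimension.** Consider a smooth classifier with a positive activation, with either two classes or noisy labels. While its layer norms stay bounded and its predictions remain uncertain, the expected value of $1-\theta_t^k$ is at most $Ck^{-1/6}+o(1)$. The constant does not depend on the width or the input distribution. With noisy labels, both conditions on the trajectory are proved in an explicit range of step sizes and horizons (Theorem 5 and Corollary 6).

The main idea is an energy count. Telescoping the loss bounds the total squared gradient along the run. Fluctuations in positively curved directions already use up this bound, including its constant. Almost nothing is left for the other directions, so their dynamics never need to be understood.

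## 2 Related Work

**Gradient Alignment.** Besides the works above, Ben Arous et al. (2024) prove that SGD iterates align with outlier eigenspaces for shallow classifiers of Gaussian mixtures. Wen et al. (2024) analyze SGD near an assumed one-dimensional river, and Li et al. (2022) analyze it near a manifold of minimizers. Liao and Kyrillidis (2026) relate the slow motion of the top eigenspace to a spectral gap. Outlier eigenvalues proportional to the width are known at random initialization (Karakida et al., 2019). The role of non-centered signals in creating outliers goes back to LeCun et al. (1991).

**Fluctuation Theory of SGD.** Gaussian approximations near nondegenerate minima are classical (Pflug, 1986). Recent quantitative versions include Haque et al. (2026) and Seo (2026), and Li and Wu (2026) allow several stable equilibria. At flat minima the iterates are in general not Gaussian (Zhang et al., 2026). Our law concerns the gradient and needs no equilibrium.

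Two ideas in our proof come from earlier work. Our energy bound is a finite-time version of the second fluctuation–dissipation relation of Yaida (2019), who assumes stationarity. Freezing the Hessian over short windows and splitting its spectrum follows Fang et al. (2019). The new step is to show that the positive part of the spectrum saturates the energy bound.

## 3 Preliminary

### 3.1 Common Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A symmetric matrix $H=H^+-H^-$ has positive and negative parts $H^\pm$, eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and spectral projectors $\mathbf 1_I(H)$. Ties are broken by any fixed measurable rule. We write $\mathbb E[Y;\mathcal A]$ for $\mathbb E[Y\mathbf 1_{\mathcal A}]$. Unless stated otherwise, constants $C,c>0$ depend only on the number $\mu$ below.

### 3.2 Setup and Assumptions

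**SGD Update.** Let $L(x)=\mathbb E_z\ell(x;z)$ on $\mathbb R^d$. Put $\xi(x;z)=\nabla\ell(x;z)-\nabla L(x)$ and $\Sigma(x)=\mathbb E_z\xi\xi^\top$. From a deterministic $x_0$, run

$$x_{u+1}=x_u-\eta M_u\big(\nabla L(x_u)+\xi_u\big),\qquad \xi_u=\frac1B\sum_{i=1}^B\xi(x_u;z_{u,i}),$$

with independent samples $z_{u,i}$ and $0<\eta\le1$. Plain SGD has $M_u=I$. For a horizon $T$, set

$$\tau=\frac\eta B,\qquad \Delta=L(x_0),\qquad \eta^*=\sqrt{\frac{B(1+\Delta)}T},$$

and fix a number

$$w\ \ge\ \tau+\frac{1+\Delta}{\eta T}=\tau\big(1+(\eta^*/\eta)^2\big).$$

Throughout, $w$ is below a small constant depending only on $\mu$. **The time $t$ is uniform on $\{0,\dots,T-1\}$ and independent of the run.**

**Assumption 1.** The following conditions hold in Sections 4 and 5.

| Assumption | Description |
|---|---|
| Sample gradients | $\nabla\ell(\cdot;z)$ is 1-Lipschitz, and $\lvert\xi(x;z)\rvert\le1$. |
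| Loss | $L\ge0$, and $\nabla^2L$ is 1-Lipschitz in operator norm. |
| Preconditioner | $M_u$ is symmetric and determined by the batches before step $u$. Also $\mu I\preceq M_u\preceq I$ with $\mu>0$, and $\lVert M_{u+1}-M_u\rVert\le\eta\sqrt w$. |

Other smoothness and noise constants reduce to 1 after dividing the loss by the largest of them. The last condition covers schedules $M_u=f(u/T)I$ with $f$ Lipschitz and valued in $[\mu,1]$. It also covers damped adaptive preconditioners with sufficiently long memory.

**Local Quantities.** For a state $X=(x,M)$, define

$$g=M^{1/2}\nabla L(x),\qquad H=M^{1/2}\nabla^2L(x)M^{1/2},\qquad \Sigma=M^{1/2}\Sigma(x)M^{1/2}.$$

A subscript $u$ means evaluation at $X_u=(x_u,M_u)$. The distance between states is $|x-x'|+\|M-M'\|$. Let $P_u^k$ be the top-$k$ projector of $H_u$, and let $\theta_u^k=|P^k_ug_u|^2/|g_u|^2$, with $0/0=0$.

Define a covariance matrix $\Gamma(X)$ in the eigenbasis of $H$ by

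$$\Gamma_{ij}=\frac{\lambda_i\lambda_j\Sigma_{ij}}{\lambda_i+\lambda_j-\eta\lambda_i\lambda_j}\quad\text{if }\lambda_i,\lambda_j>0,\qquad \Gamma_{ij}=0\quad\text{otherwise}.$$

Its nonzero diagonal entries are $\lambda_i\kappa_i^2/(2-\eta\lambda_i)$, where $\kappa_i^2=\Sigma_{ii}$. Given $X_t$, let $Z_t\sim\mathcal N(0,\Gamma(X_t))$.

## 4 Step Size Condition Theory

Call $F(X,v)$ a *test function* if $|F|\le1$, $F$ is 1-Lipschitz in $X$, and $F$ is $C^3$ in $v$ with derivatives of orders one to three bounded by 1 in operator norm.

**Theorem 1 (Universal Gradient Law).** *Let $\eta\ge\eta^*$ and $w=2\tau$. For every test function $F$,*

$$\Big|\mathbb E F\big(X_t,g_t/\sqrt\tau\big)-\mathbb EF(X_t,Z_t)\Big|\le C\Big(\frac{\eta^*}\eta+\tau^{1/36}\Big).$$

*Moreover, $\mathbb E\operatorname{tr}(H_t^-\Sigma_t)\le C\big((\eta^*/\eta)^2+\tau^{1/18}\big)$.*

The proofs for this section are in Appendix A.3.

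**Interpretation.** Over the run, the Hessian may rotate arbitrarily far and the loss may still be falling. Nevertheless, the gradient is distributed as if SGD were stationary on the quadratic with Hessian $H_t^+$.

By the *large-step regime* we mean $\tau\to0$ and $\eta/\eta^*\to\infty$, with $w=2\tau$. The $o(1)$ terms below are uniform over dimensions, losses and initial points.

**Theorem 2 (Alignment Condition).** *Fix $a,b\in(0,1]$. The following hold in the large-step regime.*

*(a) For any $k$, possibly depending on $X_t$,*

$$\mathbb E\Big[1-\theta_t^k\ ;\ \lambda_{k+1}(H_t)\le a,\ \operatorname{tr}(H_t^2\Sigma_t)\ge b\Big]\le C(a/b)^{1/3}+o(1).$$

*(b) Fix $k$ and a continuous function $f$ on $[0,1]$. Let $\psi(X)\in[0,1]$ have bounded Lipschitz constant and vanish unless $\lambda_k-\lambda_{k+1}\ge b$ and $\operatorname{tr}(H^2\Sigma)\ge b$. Then*

$$\mathbb E\big[\psi(X_t)f(\theta_t^k)\big]=\mathbb E\Big[\psi(X_t)f\Big(\frac{|P_t^kZ_t|^2}{|Z_t|^2}\Big)\Big]+o(1).$$

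**Interpretation.** The trace condition says that the noise reaches some curved direction. Part (a) needs no gap and places no restriction on the number of bulk directions. In part (b), replacing the numerator and denominator by their means gives the late-phase formula of Deng et al. (2026). For bounded $k$, the alignment in general remains random.

**Theorem 3 (Non-Alignment Condition).** *For every $k$,*

$$\mathbb E\Big[\min\Big\{1,\frac{|P_t^kg_t|^2}w\Big\}\ ;\ \lambda_k(H_t)\ge2w^{1/18}\Big]\le C\Big(\frac\tau w+w^{1/9}\Big).$$

*In particular, suppose $\eta/\eta^*\to0$ and $w=\tau+(1+\Delta)/(\eta T)\to0$. Then, for fixed $b>0$,*

$$\mathbb E\Big[\theta_t^k\ ;\ \lambda_k(H_t)\ge b,\ |g_t|^2\ge \frac{b(1+\Delta)}{\eta T}\Big]\to0.$$

**Summary.** A squared gradient of order $\Delta/(\eta T)$ is what lowers the loss by $\Delta$ in $T$ steps. Noise adds a squared gradient of order $\tau$, located in the curved directions. For $\Delta$ of order one, the two are comparable at $\eta=\eta^*$, and the larger one determines the alignment.

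## 5 Behavioral Analysis of Projected SGD

In this section $M_u=I$. Start two more runs at $x_t$, using the same minibatches as SGD. DSGD multiplies each stochastic gradient by $P^k(x)$, and BSGD multiplies it by $I-P^k(x)$. Each run recomputes the projector at its own current iterate. The rank $k$ may depend on $x_t$.

Put $S=w^{-1/36}$ and $n=\lfloor S/\eta\rfloor$. Define the gains

$$G_{\rm SGD}=L(x_t)-L(x_{t+n}),\qquad G_{\mathcal D}=L(x_t)-\min_{j\le n}L(x_j^{\mathcal D}),\qquad G_{\mathcal B}=L(x_t)-\min_{j\le n}L(x_j^{\mathcal B}).$$

The quantity $\varrho_t=\min\{|\nabla L(x)|:|x-x_t|\le w^{1/3}\}$ measures the slope that cannot be removed by a small displacement.

**Theorem 4 (Many-Step Comparison of Projected Updates).** *For every $\Lambda\ge1$, with probability at least $1-C/\Lambda-C/S$, both of the following hold.*

*(a) $G_{\rm SGD}\ge cS\varrho_t^2-\Lambda w$.*

*(b) If $H_t$ satisfies $\lambda_k>0$ and $\lambda_k-\lambda_{k+1}\ge1/S$, then*

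$$G_{\mathcal D}\le\frac{\Lambda w}{\lambda_k},\qquad G_{\mathcal B}\ge G_{\rm SGD}-\frac{\Lambda w}{\lambda_k}.$$

The proof is in Appendix A.4.

**Summary.** Let $\Delta$ be bounded, let $w=2\tau\to0$, and suppose

$$1\ll\eta/\eta^*\ll\tau^{-1/72}.$$

Then $S/(\eta T)\gg w$. Consider the times at which the gap condition holds, $\lambda_k\ge b$, and $\varrho_t^2\ge b/(\eta T)$. At those times, outside an event of vanishing probability,

$$G_{\mathcal D}=o(G_{\rm SGD}),\qquad G_{\mathcal B}\ge(1-o(1))\,G_{\rm SGD}.$$

Theorem 2 applies to the same run. So wherever its hypotheses also hold, the gradient is aligned with a subspace that contributes a vanishing part of the progress.

These conditions are compatible. Take $L(x)=x_1^2/2+1+\sin(x_2/\sqrt{\eta T})$, start at the origin, and put noise $\pm1$ in the first coordinate. All of them then hold at every time, with $k=1$ and $b=1/4$.

## 6 Constant Step Size SGD on Deep Networks: A Tiny Subspace

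Consider a network with $D$ hidden layers of width $N$:

$$f_l=W_lh_{l-1},\qquad h_l=\phi(f_l)\quad(1\le l\le D),\qquad p=\operatorname{softmax}(W_{D+1}h_D)\in\mathbb R^K.$$

All layers are trained by plain SGD with step size $\gamma$ on the cross-entropy loss. Define the *uncertainty* $\mathcal U(W)=\mathbb E[1-|p|^2]$, averaged over inputs. It is small only when the network is confident on almost all inputs.

**Assumption 2.**

| Assumption | Description |
|---|---|
| Activation | $\phi>0$ is $C^3$, with bounded derivatives of orders one to three. Examples are softplus and sigmoid. |
| Data | The law of $(h_0,y)$ is arbitrary subject to $\lvert h_0\rvert\le\sqrt N$ and the next row. It may be supported on a finite training set. |
| Labels | Either $K=2$, or every label has probability at least $q>0$ given $h_0$. |
| Initialization | The initial loss is at most $\Delta_0$. |

**Theorem 5 (Tiny Subspace).** *Under Assumption 2, fix $R,b>0$. There are $C,c>0$, depending only on $D,K,\phi,q,R,b$, with the following property. Let $N\to\infty$ with*

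$$\gamma\le\frac cN,\qquad \frac{N\gamma}B\to0,\qquad \frac{N^2\gamma^2T}B\to\infty.$$

*Let $\mathcal E_t$ be the event that all layers have operator norm at most $R$ up to time $t$, and that the uncertainty at time $t$ is at least $b$. Then, for every fixed $k$,*

$$\limsup_{N\to\infty}\ \mathbb E\big[1-\theta_t^k\,;\,\mathcal E_t\big]\le Ck^{-1/6}.$$

**Corollary 6 (No Condition on the Trajectory).** *Under Assumption 2, suppose every label has conditional probability at least $q$, and the initial layers have operator norm at most $R_0$. Write $\tau_N=N\gamma/B$. Let $N\to\infty$ with*

$$N\gamma\to0,\qquad \gamma T\le A_0,\qquad \tau_N^{-1}\ll N\gamma T\ll\tau_N^{-19/18}.$$

*For every $\delta>0$ there is an integer $k$, depending only on $\delta,D,K,\phi,q,R_0,\Delta_0,A_0$, such that*

$$\liminf_{N\to\infty}\ \mathbb E\,\theta_t^k\ge1-\delta.$$

The proofs are in Appendix A.5.

**Interpretation.** Take $\gamma T$ of order one, so that the run lasts a constant amount of gradient-flow time. Theorem 5 then covers $N^{-2}\ll\gamma/B\ll N^{-1}$, and Corollary 6 covers $N^{-2}\ll\gamma/B\ll N^{-37/19}$. The network is never linearized around its initialization, and the eigenvectors are those of the true Hessian.

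**Remark.** Positivity of $\phi$ and the label condition are used in Theorem 5 only to show that the noise reaches a curved direction. Both can be dropped if $\mathcal U\ge b$ is replaced by $\operatorname{tr}(H^2\Sigma)\ge bN^3$, computed in the coordinates $W$.

**Remark.** The gap required by Theorem 4 is always available. After normalization, the proof gives $\|H\|_F\le\Phi$ with $\Phi$ independent of $N$. So $[a,2a]$ contains at most $\Phi^2/a^2$ eigenvalues, and hence contains a gap of length at least $a/(1+\Phi^2/a^2)$. When $\lambda_1>2a$, cutting the spectrum there gives one bounded rank to which Theorems 2(a) and 4 both apply.

## 7 Conclusion

Suspicious alignment does not depend on a quadratic model or a prescribed valley. It follows from smoothness once the noise level exceeds the average rate at which the loss falls. In deep networks the aligned subspace is tiny because the Hessian has Frobenius norm $O(N)$, while the noise excites a direction with curvature of order $N$.

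The results have limits. They concern typical times, and the exponents are not optimized. The comparison of projected updates covers a polynomially long window, not the whole run. We do not show that $k$ can be taken equal to the number of classes. Momentum and nonsmooth activations are not covered.

## Appendix A. Proof of Theorems

### A.1 Preliminaries and Probabilistic Lemmas

Let $\mathbb E_u$ condition on the batches before step $u$, and let $\mathbb E_t$ also condition on $t$. We continue the run beyond $T$ when necessary, holding $M_u$ constant. We use four standard facts.

**(F1)** (Davis and Kahan, 1970.) If $E,E'$ are spectral projectors of symmetric matrices $H,H'$ for opposite half-lines at distance $\delta$, then $\|EE'\|\le\|H-H'\|/\delta$. Consequently, if $\lambda_k(H)-\lambda_{k+1}(H)\ge\delta$, their top-$k$ projectors differ by at most $2\|H-H'\|/\delta$.

**(F2)** Independent centered vectors satisfy $\mathbb E|\sum Y_i|^4\le\sum\mathbb E|Y_i|^4+3(\sum\mathbb E|Y_i|^2)^2$.

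**(F3)** We have $\|H\|\le1$, $\operatorname{tr}\Sigma\le1$ and $\mathbb E_z|\xi(x;z)-\xi(x';z)|^2\le|x-x'|^2$. The matrix square root is Lipschitz on $\{M\succeq\mu I\}$. Hence $H(X)$ is $C$-Lipschitz in operator norm, and $\Sigma(X)$ is $C$-Lipschitz in trace norm.

**(F4)** If $|Y_u|\le1$ for all $u$, then $|\mathbb EY_{t+j}-\mathbb EY_t|\le2j/T$.

**Lemma 7 (A Priori Bounds).** *We have $\sum_{u<2T}\mathbb E|g_u|^2\le2Tw$. In particular, $\mathbb E|g_{t+j}|^2\le2w$ for $j\le T$. If $1/\eta\le m\le T$, then*

$$\mathbb E\max_{j\le m}|x_{t+j}-x_t|^2\le C(\eta m)^2w.$$

*Proof.* Smoothness, $\eta\le1$ and $M_u\preceq I$ give

$$\mathbb E_uL(x_{u+1})\le L(x_u)-\tfrac\eta2|g_u|^2+\tfrac{\eta\tau}2.\tag{1}$$

Summing proves the first claim. For the displacement, Cauchy–Schwarz bounds the second moment of the drift by $2(\eta m)^2w$. Doob's inequality bounds that of the noise by $4\eta m\tau$. ∎

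### A.2 The Energy Count

Set

$$\varepsilon=w^{1/18},\qquad s=\lceil\varepsilon^{-2}/\eta\rceil,\qquad r=\varepsilon^6,\qquad \nu^2=\frac\Delta{\eta T}.$$

Since $\eta T\ge1/w$, we have $s/T\le2\varepsilon^{16}$.

Freeze $M,H,\Sigma$ at time $t$. Put $A=I-\eta H$, $P=\mathbf 1_{(\varepsilon,\infty)}(H)$ and $Q=I-P$. Define the frozen noise and its linear response by

$$\bar\xi_j=\frac{M^{1/2}}B\sum_{i=1}^B\xi(x_t;z_{t+j,i}),\qquad \zeta_t=-\eta\sum_{j<s}A^{s-1-j}HP\bar\xi_j.$$

Given the past, $\zeta_t$ is a sum of independent centered vectors of norm at most $\tau$. Summing a geometric series and using (F2) gives

$$\mathbb E_t|\zeta_t|^2\le\tau,\qquad \mathbb E_t|\zeta_t|^4\le4\tau^2.\tag{2}$$

With $\mathsf K=I-\eta H/2$, the same series gives

$$\mathbb E_t\,\zeta_t^\top \mathsf K\zeta_t=\frac\tau2\sum_{\lambda_i>\varepsilon}\lambda_i\kappa_i^2\big(1-(1-\eta\lambda_i)^{2s}\big)\ge\frac\tau2\operatorname{tr}(H^+\Sigma)-C\varepsilon\tau.\tag{3}$$

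Let

$$\mathcal G=\Big\{|g_t|\le r,\ \max_{j\le s}|x_{t+j}-x_t|\le r\Big\}.$$

Lemma 7 gives $\mathbb P(\mathcal G^c)\le C\varepsilon^2$. Also $\|M_{t+j}-M\|\le2\varepsilon^7$ for $j\le s$. So on $\mathcal G$ we have $\|H_{t+s}-H\|\le Cr$ and $|g_{t+j}|\le C_0r$, for a constant $C_0\ge1$.

**Lemma 8 (Positively Curved Directions).** $\mathbb E\big[|Pg_{t+s}-\zeta_t|^2;\mathcal G\big]\le C\varepsilon^2w$.

*Proof.* Let $\hat g_j=g_t+M^{1/2}\nabla^2L(x_t)(x_{t+j}-x_t)$. The update gives exactly

$$\hat g_{j+1}=A\hat g_j-\eta H(\bar\xi_j+d_j+m_j),$$

where

$$d_j=M^{-1/2}M_{t+j}\nabla L(x_{t+j})-\hat g_j,\qquad m_j=M^{-1/2}M_{t+j}\xi_{t+j}-\bar\xi_j.$$

On $\mathcal G$, Taylor's theorem gives $|d_j|\le Cr^2$ and $|\hat g_s-g_{t+s}|\le Cr^2$. The $m_j$ are martingale differences. By (F3) and Lemma 7, $\mathbb E|m_j|^2\le C\varepsilon^{14}/B$. Unrolling the recursion,

$$P\hat g_s-\zeta_t=A^sPg_t-\eta\sum_{j<s}A^{s-1-j}HP(d_j+m_j).$$

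Here $\|A^sP\|\le e^{-1/\varepsilon}$ and $\|A^jHP\|\le1$. On $\mathcal G$, the $d_j$ contribute at most $C\eta sr^2\le C\varepsilon^{10}$. The $m_j$ contribute a vector with second moment at most $C\eta s\tau\varepsilon^{14}\le C\varepsilon^{30}$. Since $\varepsilon^{20}=\varepsilon^2w$, the claim follows. ∎

**Proposition 9 (Saturation).** *We have*

$$\frac12\mathbb E\big[|Qg_{t+s}|^2;\mathcal G\big]+\frac\tau2\,\mathbb E\operatorname{tr}(H^-\Sigma)+\frac{\mathbb EL(x_{T+s})}{\eta T}\le\nu^2+C\varepsilon w.\tag{4}$$

*Consequently,*

$$\mathbb E|g_{t+s}-\zeta_t|\le C\big(\nu+\sqrt{\varepsilon w}\big).\tag{5}$$

*Proof.* Let

$$e_u=g_u^\top(I-\eta H_u/2)g_u\,\mathbf 1\{|g_u|\le C_0r\}\ge0.$$

*Upper bound.* We claim that

$$\mathbb E_uL(x_{u+1})\le L(x_u)-\eta e_u+\tfrac{\eta\tau}2\operatorname{tr}(H_u\Sigma_u)+C\eta\big(r|g_u|^2+\tau^{3/2}\big).\tag{6}$$

If $|g_u|\le C_0r$, this is the second-order Taylor expansion. By (F2), its remainder is at most $C\eta^3(|g_u|^3+B^{-3/2})$. If $|g_u|>C_0r$, then $|g_u|^2\ge2\tau$. Now (1) bounds the expected change by $-\eta\tau/2$, and (6) follows from $|\operatorname{tr}(H_u\Sigma_u)|\le1$.

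Sum (6) over $u<T+s$, divide by $\eta T$, and discard $e_0,\dots,e_{s-1}$. By Lemma 7 and the bound on $s/T$,

$$\mathbb Ee_{t+s}+\frac{\mathbb EL(x_{T+s})}{\eta T}\le\nu^2+\frac\tau2\,\mathbb E\operatorname{tr}(H\Sigma)+C\varepsilon w.\tag{7}$$

*Lower bound.* Write $g'=g_{t+s}$. The matrix $\mathsf K$ commutes with $P$ and lies between $I/2$ and $3I/2$. So on $\mathcal G$,

$$e_{t+s}\ge\zeta_t^\top \mathsf K\zeta_t-3|\zeta_t|\,|Pg'-\zeta_t|+\tfrac12|Qg'|^2-Cr|g'|^2.$$

By (2), $\mathbb E[\zeta_t^\top \mathsf K\zeta_t;\mathcal G^c]\le C\tau\,\mathbb P(\mathcal G^c)^{1/2}\le C\varepsilon w$. By Lemma 8, the cross term contributes at most $C\varepsilon w$. Thus (3) gives

$$\mathbb Ee_{t+s}\ge\frac\tau2\,\mathbb E\operatorname{tr}(H^+\Sigma)+\frac12\mathbb E\big[|Qg'|^2;\mathcal G\big]-C\varepsilon w.$$

Comparison with (7) proves (4).

On $\mathcal G$, the bound (5) follows from (4) and Lemma 8. The contribution of $\mathcal G^c$ is at most $C\varepsilon\sqrt w$, by Cauchy–Schwarz. ∎

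### A.3 Proofs of Step Size Condition Theory

**Proof of Theorem 1.** We have $\nu^2/\tau\le(\eta^*/\eta)^2$, so (4) gives the second claim. For the first, (F4), Lemma 7 and (5) give

$$\big|\mathbb EF(X_t,g_t/\sqrt\tau)-\mathbb EF(X_t,\zeta_t/\sqrt\tau)\big|\le\frac{2s}T+C\varepsilon^7+C\frac{\nu+\sqrt{\varepsilon w}}{\sqrt\tau}.$$

Condition on the past and use Lindeberg's replacement argument. Write $\zeta_t/\sqrt\tau=\sum Y_i$, where the $Y_i$ are independent and centered, $|Y_i|\le\sqrt\tau$, and $\sum\mathbb E_t|Y_i|^2\le1$. Replace them one at a time by centered Gaussians with the same covariances. Taylor terms of order at most two cancel. The total error is at most $C\sum\mathbb E_t|Y_i|^3\le C\sqrt\tau$.

Take independent $\mathsf n_j\sim\mathcal N(0,\Sigma)$. The resulting Gaussian and $Z_t$ can be realized as

$$Z'=\sqrt\eta\sum_{j<s}A^jHP\,\mathsf n_j,\qquad Z_t=\sqrt\eta\sum_{j\ge0}A^jH^+\mathsf n_j.$$

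Eigenvalues in $(0,\varepsilon]$ contribute at most $\varepsilon$ to $\mathbb E_t|Z_t-Z'|^2$. The others contribute at most $e^{-2/\varepsilon}$. Since $\sqrt\varepsilon=(2\tau)^{1/36}$, the theorem follows. ∎

**Proof of Theorem 2.** We first show that $Z_t$ is rarely small. By Theorem 1, $\operatorname{tr}(H^-\Sigma)\le b/4$ with probability $1-o(1)$. If also $\operatorname{tr}(H^2\Sigma)\ge b/2$, then

$$\operatorname{tr}\Gamma\ge\tfrac12\operatorname{tr}(H^+\Sigma)\ge\tfrac12\big(\operatorname{tr}(H^2\Sigma)-\operatorname{tr}(H^-\Sigma)\big)\ge b/8.$$

In that case, for $y>0$,

$$\mathbb P\big(|Z_t|^2\le y\mid X_t\big)\le e\,\mathbb E\big[e^{-|Z_t|^2/y}\mid X_t\big]=e\det(I+2\Gamma/y)^{-1/2}\le C\sqrt{y/b}.\tag{8}$$

(a) Choose a polynomial $\chi$ with $0\le\chi\le1$ on $[-1,1]$, $\chi\ge1-a$ on $[-1,a]$, and $\chi\le a$ on $[2a,1]$. Put

$$\psi=\min\big\{1,\ (2\operatorname{tr}(H^2\Sigma)/b-1)_+\big\},\qquad F(X,v)=\psi(X)\,\frac{v^\top\chi(H)v+a}{|v|^2+a}.$$

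By (F3), $F$ is a test function times a factor depending only on $a,b,\mu$. On the event in the statement, $F(X_t,g_t/\sqrt\tau)\ge1-\theta_t^k-a$.

On the Gaussian side, $\lambda\chi(\lambda)\le2a$ on $[0,1]$, so $\mathbb E[Z_t^\top\chi(H)Z_t\mid X_t]\le2a$. With (8),

$$\mathbb EF(X_t,Z_t)\le C\sqrt{y/b}+3a/y+o(1).$$

Take $y=a^{2/3}b^{1/3}$ and apply Theorem 1.

(b) By uniform approximation, assume that $f$ is a polynomial. For fixed $\delta>0$, (F1) shows that

$$\psi(X)\,f\Big(\frac{|P^kv|^2}{|v|^2+\delta}\Big)$$

is a bounded multiple of a test function. It differs from $\psi f(|P^kv|^2/|v|^2)$ by at most $C_f\,\psi\,\delta/(|v|^2+\delta)$. This bound is itself a multiple of a test function. By (8), its Gaussian mean is at most $C_f(\delta/b)^{1/3}+o(1)$, after enlarging $C_f$. Apply Theorem 1 to both functions and then let $\delta\to0$. ∎

**Proof of Theorem 3.** On $\mathcal G\cap\{\lambda_k(H_{t+s})\ge2\varepsilon\}$, (F1) gives $\|P^k_{t+s}Q\|\le Cr/\varepsilon$. Therefore

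$$|P_{t+s}^kg_{t+s}|\le|Pg_{t+s}|+Cr^2/\varepsilon.$$

By (2) and Lemma 8, the second moment of the right side on $\mathcal G$ is at most $C(\tau+\varepsilon^2w)$. Divide by $w$, add $\mathbb P(\mathcal G^c)$, and shift time by (F4). This proves the first claim. The second follows because $\tau/w\to0$, while $|g_t|^2\ge bw/2$ on the stated event. ∎

### A.4 Proof for Projected SGD

Here $M_u=I$ and $w=S^{-36}$. Write $g=g_t$, $H=H_t$ and $A=I-\eta H$. The next lemma handles negative curvature, which could otherwise amplify errors exponentially.

**Lemma 10 (Negatively Curved Directions).** *Let $U'_u=\mathbf 1_{(-\infty,-1/(2S)]}(H_u)$. Then $\mathbb E|U'_tg_t|\le CS^6w$.*

*Proof.* Let $m=\lceil S^2/\eta\rceil$, $\hat g_j=g+H(x_{t+j}-x_t)$ and $d_j=g_{t+j}-\hat g_j$. Then

$$\hat g_{j+1}=A\hat g_j-\eta H(\xi_{t+j}+d_j),\qquad |d_j|\le\tfrac12|x_{t+j}-x_t|^2.$$

On the range of $U'_t$ we have $A\succeq(1+\eta/(2S))I$. Solve the recursion backward on that range and apply $\mathbb E_t$. The noise terms vanish, leaving

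$$|U'_tg|\le e^{-S/4}\,\mathbb E_t|\hat g_m|+\eta\sum_{j<m}\mathbb E_t|d_j|.$$

By Lemma 7, the right side has expectation at most $Ce^{-S/4}S^2\sqrt w+CS^6w\le CS^6w$. ∎

**Proof of Theorem 4.** In this proof, set

$$r_0=S^2\sqrt w,\quad r_1=S^4\sqrt w,\quad P=P_t^k,\quad Q=I-P,\quad U=\mathbf 1_{(-\infty,-1/S)}(H),\quad V=I-U.$$

Index SGD, DSGD and BSGD by $\Pi=I,P,Q$. The last two are considered only under the hypotheses of (b), which imply $P\preceq V$. Let $y_j^\Pi$ be the displacement of a run from $x_t$. Let $\sigma_\Pi$ be the first $j\le n$ with $|y_j^\Pi|>r_1$, or $n$ if there is none.

*Step 1: A good event.* Suppose $|g|\le S\sqrt w$. For $j<\sigma_\Pi$, (F1) and Taylor's theorem give

$$y^\Pi_{j+1}=y^\Pi_j-\eta\Pi(g+Hy^\Pi_j+\bar\xi_j)-\eta(d_j+m_j).$$

Here $|d_j|\le CSr_1^2$, and the $m_j$ are martingale differences with conditional second moments at most $CS^2r_1^2/B$.

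With probability at least $1-C/\Lambda-C/S$, all of the following hold.

1. $|g|^2\le\min\{\Lambda,S^2\}w$ and $\max_{j\le n}|y_j^I|\le r_0$. This follows from Lemma 7.
2. $|U'_tg_t|\le r_1^2$ and $|U'_{t+n}g_{t+n}|\le r_1^2$. This follows from Lemma 10 and (F4).
3. For each run, $\max_{j\le\sigma_\Pi}|\eta\sum_{i<j}m_i|\le r_1^2$. By Doob's inequality, this fails with probability at most $CS^3w/r_1^2$.
4. The noise part of each of the $n$ BSGD steps has norm at most $r_1$. This fails with probability at most $Sw/r_1^2$.

Work on this event. Every run satisfies $|y_j^\Pi|\le4r_1$ for $j\le\sigma_\Pi$.

*Step 2: One linear process for all runs.* Let $v_0=0$ and $v_{j+1}=v_j-\eta(g+Hv_j+\bar\xi_j)$. Put $E_j=\eta\sum_{i<j}(d_i+m_i)$, so that $|E_j|\le CS^2r_1^2$. Summation by parts gives

$$y_j^\Pi-\Pi v_j=-E_j+\eta\Pi H\sum_{i<j}(I-\eta\Pi H)^{j-1-i}E_i.$$

On the range of $V$, these matrix powers have norm at most $e$. Hence

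$$|V(y_j^\Pi-\Pi v_j)|\le CS^3r_1^2\le r_0\qquad(j\le\sigma_\Pi).\tag{9}$$

For $\Pi=P$ the factor $V$ can be omitted, because $\|I-\eta PH\|\le1$. Taking $\Pi=I$ shows that $|Vv_j|\le2r_0$ for all $j\le n$.

Let $\mathsf q(y)=g^\top y+\frac12y^\top Hy$. On $|y|\le4r_1$, it is $Cr_1$-Lipschitz and differs from $L(x_t+y)-L(x_t)$ by at most $Cr_1^3$. So both this approximation and the substitution (9) cost $O(w/S^3)$.

The function $\mathsf q$ is additive over orthogonal spectral subspaces of $H$. If $H$ is invertible on the range of a spectral projector $E$, then

$$\mathsf q(Ey)=\tfrac12(g+Hy)^\top EH^{-1}(g+Hy)-\tfrac12g^\top EH^{-1}g.\tag{10}$$

We have $|Ug|\le r_1^2$. By (F1), $\|U(I-U'_{t+n})\|\le2Sr_0$, and therefore $|U(g+Hy_n^I)|\le Cr_1^2$. Now (10) gives $|\mathsf q(Uy_n^I)|\le CSr_1^4$. Consequently,

$$G_{\rm SGD}=-\mathsf q(Vv_n)+O(w/S^3).\tag{11}$$

*Step 3: DSGD.* By (9), $|y_j^P|\le3r_0<r_1$ up to time $\sigma_P$, so $\sigma_P=n$. By (10),

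$$\mathsf q(Pv_j)\ge-\frac{|g|^2}{2\lambda_k}\ge-\frac{\Lambda w}{2\lambda_k}.\tag{12}$$

Since $\lambda_k\le1$, this proves $G_{\mathcal D}\le\Lambda w/\lambda_k$.

*Step 4: BSGD.* Let $\sigma=\sigma_Q$ and $y=y^Q_\sigma$. We have

$$\mathsf q(Uy)\le r_1^2|Uy|-\frac{|Uy|^2}{2S}\le Sr_1^4-\frac{|Uy|^2}{4S}.$$

It follows that

$$G_{\mathcal B}\ge-\mathsf q(VQv_\sigma)+\frac{|Uy|^2}{4S}-O(w/S^3).$$

If $|y|\le r_1$, then $\sigma=n$, and the claim follows from (11) and (12). Otherwise $|Uy|\ge r_1-3r_0\ge r_1/2$. Then $G_{\mathcal B}\ge S^3r_0^2/16-Cr_0^2$, which exceeds $G_{\rm SGD}\le Cr_0^2$. This proves (b).

*Step 5: SGD.* Let $\omega=-\eta\sum_{j<n}A^{n-1-j}V\bar\xi_j$ be the noise part of $Vv_n$. Expanding $\mathsf q$ around the mean of $Vv_n$ gives

$$-\mathsf q(Vv_n)=G_0-(A^nVg)^\top\omega-\tfrac12\omega^\top H\omega,\qquad G_0=\eta\sum_{j<n}g^\top VA^{2j}(I-\eta H/2)g.$$

Let $P^0=\mathbf 1_{[-1/S,1/S]}(H)$. Since $S/2\le\eta n\le S$, comparing eigenvalue by eigenvalue gives

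$$G_0\ge cS\max\big\{|P^0g|^2,\ |A^nVg|^2\big\}.$$

In particular, $(A^nVg)^\top\omega\le G_0/2+C|\omega|^2/S$. Also $\mathbb E_t|\omega|^2\le CS\tau$ and $\mathbb E_t\,\omega^\top H^+\omega\le\tau$. By Markov's inequality, outside a further event of probability $C/\Lambda$,

$$-\mathsf q(Vv_n)\ge G_0/2-\Lambda w/2.$$

Finally, the point $x_t-H^{-1}(I-P^0)g$ lies within $r_0\le w^{1/3}$ of $x_t$. The gradient there is $P^0g+O(r_0^2)$. Thus $|P^0g|^2\ge\varrho_t^2/2-Cr_0^4$. Together with (11), this proves (a). ∎

### A.5 Proofs for Deep Networks

Use the coordinates $x=\sqrt N\,W$, with the Frobenius norm. SGD with step size $\gamma$ in $W$ is SGD with step size $N\gamma$ in $x$. In Lemmas 11 and 12, derivatives are taken in $x$, and constants may depend on $D,K,\phi,q,R$.

Let $f_{D+1}$ denote the logits. Write $J_l$ for the Jacobian of $f_l$, and put $J=J_{D+1}$ and $\Omega=\operatorname{diag}(p)-pp^\top$.

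**Lemma 11 (Width-Free Bounds).** *Suppose $\|W_l\|\le R$ for all $l$. For every example, the derivatives of $\ell$ of orders one to three have operator norm at most $C$, and $\|\nabla^2\ell\|_F\le C$. For a unit vector $v$ supported on the last layer,*

$$|\nabla^2\ell\,v-J^\top\Omega Jv|\le C/\sqrt N.$$

*Proof.* Induction gives $|h_l|\le C\sqrt N$. Take unit directions $v^1,\dots,v^j$ with $j\le3$, and let $V_l^i$ be their layer blocks. Write $\partial^j$ for the derivative along all of them. Then

$$\partial^jf_l=W_l\,\partial^jh_{l-1}+N^{-1/2}\sum_{i\le j}V_l^i\,\partial^{j-1}h_{l-1},$$

where the last derivative omits $v^i$. Also, $\partial^jh_l$ is a sum of entrywise products of a bounded derivative of $\phi$ with derivatives of $f_l$. Since $|\alpha\odot\alpha'|\le|\alpha||\alpha'|$, induction bounds all these vectors by $C$. Cross-entropy has bounded derivatives of orders one to three in the logits, so the first claim follows.

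Unrolling the recursion for $j=2$ gives

$$\nabla^2\ell=J^\top\Omega J+\sum_{l\le D}J_l^\top\operatorname{diag}\Big(\frac{\partial\ell}{\partial h_l}\odot\phi''(f_l)\Big)J_l+\sum_{l=2}^{D+1}(Y_l+Y_l^\top),$$

where

$$Y_l[v,v']=N^{-1/2}\Big(\frac{\partial\ell}{\partial f_l}\Big)^{\!\top}V_l\,\partial_{v'}h_{l-1}.$$

The backpropagated vectors have norm at most $C$. So the first two groups of terms have Frobenius norm at most $C$. Each $Y_l$ has rank at most $N$ and operator norm at most $C/\sqrt N$, so $\|Y_l\|_F\le C$. The last claim holds because $J_lv=0$ for $l\le D$. ∎

**Lemma 12 (Noise Reaches a Curved Direction).** *Under Assumption 2, if $\|W_l\|\le R$ for all $l$, then*

$$\operatorname{tr}(H^2\Sigma)\ge c\,\mathcal U^6-CN^{-1/2}-C|\nabla L|^2.$$

*Proof.* Since $|f_D|\le C\sqrt N$, at least half of its entries are bounded by a constant. As $\phi>0$, the average entry $\bar h$ of $h_D$ is at least $c$.

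Let $G=\mathbb EJ^\top\Omega J$. The unit last-layer directions $v_i=e_i\mathbf 1^\top/\sqrt N$ satisfy $Jv_i=\bar he_i$. Hence

$$\sum_{i\le K}v_i^\top Gv_i=\mathbb E[\bar h^2\operatorname{tr}\Omega]\ge c\,\mathcal U.$$

Choose $v=v_i$ with $v^\top Gv\ge c\,\mathcal U$, and put $v'=Gv$. By Jensen's inequality, $v'^\top Gv'=v^\top G^3v\ge c\,\mathcal U^3$.

Write $\alpha=Jv'$, so that $|\alpha|\le C$ and $v'^\top\nabla\ell=(p-e_y)^\top\alpha$. If $K=2$, then

$$\alpha^\top\Omega\alpha=p_1p_2(\alpha_1-\alpha_2)^2\le C\,|v'^\top\nabla\ell|.$$

If every label has conditional probability at least $q$, then

$$\mathbb E\big[(v'^\top\nabla\ell)^2\mid h_0\big]\ge q\sum_i(\alpha_i-p^\top\alpha)^2\ge q\,\alpha^\top\Omega\alpha.$$

In both cases $\mathbb E(v'^\top\nabla\ell)^2\ge c\,\mathcal U^6$. Lemma 11 gives $|Hv-v'|\le C/\sqrt N$. The result now follows from

$$\operatorname{tr}(H^2\Sigma)\ge v^\top H\Sigma Hv=\operatorname{Var}\big((Hv)^\top\nabla\ell\big).\qquad∎$$

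**Proof of Theorem 5.** We first modify the loss outside the region of interest so that Assumption 1 holds globally.

Choose a smooth, odd, compactly supported function $\pi$ that is the identity on $[-R-1,R+1]$ and satisfies $|\pi|\le R+2$. Apply it to the singular values of each layer. The resulting matrix $\pi(W_l)$ is an off-diagonal block of

$$\pi(\mathsf X)=\int\hat\pi(\omega)e^{i\omega \mathsf X}\,d\omega,\qquad \mathsf X=\begin{pmatrix}0&W_l\\W_l^\top&0\end{pmatrix}.$$

By Duhamel's formula, the $j$th derivative of $e^{i\omega\mathsf X}$ along symmetric directions of unit Frobenius norm has Frobenius norm at most $|\omega|^j$. So the map $x\mapsto\sqrt N\,\pi(x/\sqrt N)$ has derivatives of orders one to three bounded independently of $N$.

Compose $\ell$ with this map. By Lemma 11, applied with $R+2$, the composite satisfies Assumption 1 after division by a constant $\beta$. Run SGD on it with $\eta=\beta N\gamma$, which is at most 1 when $c\le1/\beta$. The hypotheses put this run in the large-step regime. It coincides with the original run as long as the layer norms are at most $R$, and the two runs then have the same alignment.

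On $\mathcal E_t$, Lemma 11 gives $\lambda_{k+1}(H_t)\le\|H_t\|_F/\sqrt k\le C/\sqrt k$. By Lemmas 12 and 7, $\operatorname{tr}(H_t^2\Sigma_t)\ge cb^6$ on $\mathcal E_t$, outside an event of probability $o(1)$. Theorem 2(a) finishes the proof. ∎

The corollary needs one more estimate. It says that the large, aligned part of the gradient cancels over time.

**Lemma 13 (Net Displacement).** *For plain SGD under Assumption 1, with an absolute constant $C$,*

$$\mathbb E\max_{u\le T}|x_u-x_0|\le C\big(\sqrt{\Delta\eta T}+\eta T\,w^{19/36}\big).$$

*Proof.* The displacement is a partial sum of $-\eta(g_u+\xi_u)$. For $u\ge s$, write $g_u=\zeta_{u-s}+(g_u-\zeta_{u-s})$. We bound four contributions.

- By (5), the differences $g_u-\zeta_{u-s}$ contribute at most $C\eta T(\nu+\sqrt{\varepsilon w})$. This is the claimed bound.
- The noise contributes at most $2\sqrt{\eta T\tau}$, by Doob's inequality.
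- The first $s$ gradients contribute at most $\sqrt{2\eta s\cdot\eta Tw}$, by Lemma 7.
- Within each residue class modulo $s$, the $\zeta_u$ are martingale differences. By (2) and Doob's inequality, the $s$ classes together contribute at most $C\sqrt{\eta s\cdot\eta T\tau}$.

Since $\eta T\ge1/w$, each of the last three is at most $C\eta Tw/\varepsilon\le C\eta T\sqrt{\varepsilon w}$. ∎

**Proof of Corollary 6.** Fix $R>R_0$ and use the modified loss from the proof of Theorem 5, with $w=2\tau$. The factor $\beta$ cancels in the product $\Delta\eta T$, so $\Delta\eta T\le\Delta_0A_0N$. Also $\eta Tw^{19/18}\to0$, and hence $\eta Tw^{19/36}=o(\sqrt N)$.

By Lemma 13 and Markov's inequality, some layer norm exceeds $R$ by time $T$ with probability at most

$$\frac{C\sqrt{\Delta_0A_0}}{R-R_0}+o(1),$$

where $C$ is absolute. Choose $R$ so that the first term is at most $\delta/3$.

Next apply (4), with the same $w$, to every horizon $T'$ between $(1+\Delta)/(\eta\tau)=o(T)$ and $T$. The expected modified loss at time $T'+s$ is at most $\Delta+o(1)$. These times cover a fraction $1-o(1)$ of the run. So, outside an event of probability $2\delta/3+o(1)$, the layer norms stay at most $R$ and the original loss at time $t$ is at most $3\Delta_0/\delta$.

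Finally, $\min_ip_i\le1-|p|^2$. The label condition and Jensen's inequality therefore give

$$L\ge q\,\mathbb E[-\log\min_ip_i]\ge-q\log\mathcal U.$$

Thus $\mathbb P(\mathcal E_t^c)\le2\delta/3+o(1)$ for $b=\exp(-3\Delta_0/(q\delta))$. Apply Theorem 5 and choose $k$ with $Ck^{-1/6}\le\delta/3$. ∎
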